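# Hidden Gradients in Online Decentralized Learning: From a lower bound to the optimal convergence gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the smallest convergence gap that each agent of an arbitrary network can guarantee against smooth non-convex losses in high dimension. The answer is governed by a fraction $G/(\beta D)$ of the agents, namely the most remote ones, and it can exceed the optimal convex regret by a factor of order $n^{1/3}$. We also locate the dimension at which this effect appears. It is $G\sqrt T/(\beta D)$, up to logarithms and a network factor.

## 1 Introduction

A network of sensors that learns on site works under two restrictions. Messages take time to cross the network, and each batch of measurements is used once and then discarded. A remote device must therefore evaluate its gradients without knowing which model the other devices are currently using.

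For convex losses this is a mild obstacle, because a gradient at one point bounds the loss everywhere. For non-convex losses, Mitra, Thang, Nguyen, Trystram and Youssef [1] replace the regret by a *convergence gap*, which involves the gradient at the very point played. They state rates of $O(T^{-1/2})$ with exact gradients and $O(T^{-1/4})$ with stochastic gradients, using order $T$ gradients and exchanges in every round. We ask what the best possible gap is, for any budget of gradients and exchanges.

**Problem setting.** There are $n$ agents on a connected graph with vertex set $V$, and a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter $D$ containing $0$. The losses $f_j^t$, for $j\in V$ and $1\le t\le T$, are fixed in advance. On $\mathcal K$, their gradients have norm at most $G$ and are $\beta$-Lipschitz. Round $t$ has three stages.

1. Every agent $i$ plays a point $x_i^t\in\mathcal K$.
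2. Every agent $j$ queries an oracle $\widetilde\nabla f_j^t$ at no more than $Q\ge1$ adaptively chosen points of $\mathcal K$. Earlier losses can no longer be queried.
3. There are $L\ge1$ successive exchanges, in each of which neighbours send each other arbitrary messages.

The oracles are random maps, independent over $(j,t)$. At each point they are unbiased, with variance at most $\sigma^2$. The agents know the graph and the parameters, share a random seed, and have unlimited memory and computing power. With $F^t=\frac1n\sum_j f_j^t$, the convergence gap of agent $i$ is

$$
\mathrm{Gap}_i=\max_{o\in\mathcal K}\ \frac1T\sum_{t=1}^T\mathbb E\,\langle\nabla F^t(x_i^t),\,x_i^t-o\rangle .
$$

The regret is defined in the same way with $F^t(x_i^t)-F^t(o)$ as the summand. The algorithms of [1] fix their query points before the loss arrives. With $L_0$ inner steps, they fit this model with $Q=L_0+1$ and $L=2L_0$.

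### 1.1 Our contribution

Let $\tau_{ij}$ be the number of rounds a message needs to travel from $j$ to $i$, and let $\lambda=\max\{1,\beta D/G\}$. In high dimension and for long horizons, we show that the minimax gap of agent $i$ is of order

$$
\frac{GD}{\sqrt T}\cdot\Bigl(\text{average of }\sqrt{\tau_{ij}}\text{ over the }\lceil n/\lambda\rceil\text{ agents farthest from }i\Bigr)+\frac{\sigma D}{\sqrt{nT}} .
$$

Smoothness thus decides *which* agents limit the performance. There are three results.

- **Lower bound (Theorem 1).** No algorithm does better, on any graph and for any agent, once $d\gtrsim(1+\sqrt T/\lambda)\log(2nQT)$. The remote agents in our construction observe only zero gradients, although their losses are what forces the gap.
- **Upper bound (Theorem 2).** One stochastic gradient per agent and round attains the bound for all agents at once. Theorems 1 and 2 match for every horizon.
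- **Critical dimension (Theorem 3).** The condition on $d$ is nearly necessary. Below $\sqrt T/\lambda$, up to a logarithm and a network factor, a randomized algorithm with exact gradients removes $\beta$ from the bound.

As a consequence, there are trees on which almost every agent has convex regret $O(T^{-1/2})$ but convergence gap $\Omega(n^{1/3}T^{-1/2})$.

### 1.2 Related Work

**Decentralized online optimization.** For convex losses and spectral gap $\rho$, Wan et al. [2] obtain average regret $O(\rho^{-1/4}\sqrt{\log n/T})$, with a nearly matching lower bound on a particular graph. Feedback delays are added in [3], and asynchronous agents are studied in [4]. The lower bounds in this line keep information away from the learner, as in delayed prediction [5]. Ours keeps the learner's *decision* away from the agents who hold the data. We know of no earlier lower bound for the convergence gap beyond those inherited from regret.

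**Hiding and smoothing.** Functions that are flat unless a query correlates with a random direction are a standard tool in oracle complexity [6, 7]. The use of a confining term to reduce the required dimension is in the spirit of the wall function of Bubeck et al. [8]. Theorem 3 uses the Gaussian reweighting of Carmon et al. [9] and smoothed potentials as in [10].

**Averaging past iterates.** Mishchenko, Iutzeler and Malick [11] handle delays in offline optimization by stepping from an average of old iterates. Our update is a dual-averaging version of that idea.

## 2 The Optimal Convergence Gap

We first define the quantity that governs the gap, then state the lower bound and the two upper bounds. The proofs are in the appendix. No constant has been optimized.

### 2.1 Preliminaries and Notations

Let $\Pi$ be the Euclidean projection onto $\mathcal K$, and write $x_+=\max\{x,0\}$. Set

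$$
\tau_{ij}=\max\Bigl\{1,\Bigl\lceil \frac{\operatorname{dist}(i,j)}L\Bigr\rceil\Bigr\},\qquad
s_{ij}=\min\Bigl\{1,\sqrt{\frac{\tau_{ij}}T}\Bigr\},\qquad \Delta=\max_{i,j}\tau_{ij}.
$$

Both $\tau$ and $s$ satisfy the triangle inequality. For $\kappa\ge1$, define

$$
\Gamma_i(\kappa)=\max\Bigl\{\sum_j a_js_{ij}\ :\ \sum_ja_j\le1,\quad 0\le a_j\le\frac1n\min\Bigl\{\kappa,\frac1{s_{ij}}\Bigr\}\Bigr\},\tag{1}
$$

$$
\mathcal E_i(\kappa)=\min\Bigl\{1,\ \Gamma_i(\kappa)+\frac{\sigma}{G\sqrt{nT}}\Bigr\}.
$$

In particular $\Gamma_i(1)=\frac1n\sum_js_{ij}$. If $T\ge\kappa^2\Delta$ and $n/\kappa$ is an integer, then $\Gamma_i(\kappa)$ is the average of the $n/\kappa$ largest values of $s_{ij}$.

### 2.2 A Lower Bound for All Algorithms

The idea is the following. The agents near $i$ receive losses with a random trend, and agent $i$ incurs a large gap if it ignores that trend. If it follows the trend, its decision enters a region where the losses of the remote agents have a gradient along a secret direction $u$. The remote agents learn where this region is only after their batch is gone. Nobody ever observes $u$, but the comparator uses it.

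**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal K$ be the Euclidean ball of diameter $D$ centred at $0$, in dimension*

$$
d\ \ge\ C\max\{1,\sqrt T/\lambda\}\,\ln(2nQT).
$$

*For every graph, every agent $i$ and every randomized algorithm, there are admissible losses and oracles for which*

$$
\mathrm{Gap}_i\ \ge\ 10^{-6}\,GD\,\mathcal E_i(\lambda).
$$

When $\lambda\ge\sqrt T$, a logarithmic dimension suffices.

### 2.3 An Algorithm with One Stochastic Gradient

A hub announces decisions $m$ rounds before they are played. We call $m$ the *lead*. Agents within delay $m$ of the hub can query the exact decision, while the others query an older one. The update pulls the iterate towards its own past, which pays for this staleness. Several leads run in parallel, so that each agent can follow one that reaches it in time.

Given a parameter $\kappa\ge1$, let the hub $i_0$ minimize $\Gamma_i(\kappa)$. Write $\tau_j=\tau_{i_0j}$ and $s_j=s_{i_0j}$, and put

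$$
m_0=\Bigl\lceil T\,\Gamma_{i_0}(\kappa)^2+\frac{\sigma^2}{nG^2}\Bigr\rceil .
$$

The leads are $m_0,2m_0,4m_0,\dots$, up to the first that is at least $\max_j\tau_j$. For each lead $m$, define

$$
p_m=\frac{m_0}{2m},\qquad e_j=(\tau_j-m)_+,\qquad k_j=m+\tau_j+e_j,\qquad J=\{j:\ \tau_j\le m\ \text{ or }\ \kappa s_j<1\}.
$$

Let $\mathcal P$ be the following list of pairs (lag, weight):

- $(k_j,\,G/n)$ for each $j\in J$;
- $(e_j,\,\kappa G/n)$ for each $j\in J$ with $e_j\ge1$;
- $(1,\,2G\sqrt m)$.

Each lead has its own sequence $\theta^t\in\mathbb R^d$. It is zero for $t\le0$, and for $t\ge1$ it solves

$$
\sum_{\ell\ge1}\omega_\ell\,(\theta^{t-\ell}-\theta^t)=h^t:=\frac1n\sum_{j\in J}\hat g_j^{\,t-k_j},\qquad
\omega_\ell=\sum_{(k,w)\in\mathcal P}\frac{w\sqrt T}{Dk^{3/2}}\Bigl(\frac k{k+1}\Bigr)^{\ell}.\tag{2}
$$

An estimate $\hat g_j^t$ is zero unless it is set in Step 4 below.

> **Algorithm 1** (round $t$)
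>
> 1. For every lead $m$, the hub computes $\theta^{t+m}$ and sends it down a shortest-path tree.
> 2. Agent $i$ takes the smallest lead $m\ge\tau_i$ and plays $\Pi(\theta^t)$.
> 3. Independently, each agent $j$ draws at most one lead, choosing $m$ with probability $p_m$. If $j\in J$ for that lead, it queries $\tilde g=\widetilde\nabla f_j^t(\Pi(\theta^{t-e_j}))$.
> 4. In round $t+e_j$, it sends $\hat g_j^t=\tilde g/p_m$ up the tree for that lead.

The schedule is feasible. Agent $j$ knows $\theta^t$ by the start of round $t-m+\tau_j\le t+e_j$. The estimate $\hat g_j^t$ reaches the hub for the start of round $t+e_j+\tau_j$, which is when $\theta^{t+k_j}$ is computed. Estimates travelling together can be added, so each message needs only one vector per lead.

**Theorem 2.** *For every $\mathcal K$ and every dimension, Algorithm 1 with $\kappa=\lambda$ guarantees, for all agents $i$,*

$$
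\mathrm{Gap}_i\ \le\ 130\,GD\,\mathcal E_i(\lambda).
$$

### 2.4 An Algorithm in Low Dimension

In low dimension, a small random perturbation gives the stale query and the true decision almost the same distribution. A remote agent can then correct its gradient afterwards, without touching its data again. Let $\nu>0$, and let each $\xi$ below be a fresh standard Gaussian vector.

> **Algorithm 2.** Run Algorithm 1 with three changes.
>
> - In Step 2, play $\Pi(\theta^t+\nu\xi)$.
> - In Step 3, query at $\Pi(\theta^{t-e_j}+\nu\xi)$ and keep $\xi$.
> - In Step 4, send $\hat g_j^t=\min\{2,W\}\,\tilde g/p_m$. Here $W=\exp(\langle\xi,v\rangle-\|v\|^2/2)$, with the $\xi$ of Step 3 and $v=(\theta^t-\theta^{t-e_j})/\nu$.

**Theorem 3.** *Suppose that $\sigma=0$ and*

$$
d\ \le\ \frac{\sqrt T}{64\,\lambda\,\Delta^3\ln(3T)} .
$$

*Then, for every $\mathcal K$, Algorithm 2 with $\kappa=1$ and $\nu=8D\sqrt{\Delta^3\ln(3T)/T}$ guarantees, for all agents $i$,*

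$$
\mathrm{Gap}_i\le130\,GD\,\Gamma_i(1).
$$

On the ball, this bound is also optimal up to a constant, by Lemma 3.

## 3 Examples

### 3.1 Effect of Network Topology

Consider the three topologies tested in [1]. For every $\lambda$, the quantity $\Gamma_i(\lambda)$ equals $T^{-1/2}$ on the complete graph. On the line and on the cycle it is of order $\min\{1,\sqrt{\lceil n/L\rceil/T}\}$. On any graph, the worst agent has $\Gamma_i(\lambda)$ of order $\min\{1,\sqrt{\Delta/T}\}$, by Lemma 1(b). Smoothness matters for agents that are close to most of the network and far from a minority.

If $L$ is at least the diameter, as in [1] for large $T$, the optimal gap is of order $D\min\{G,(G+\sigma/\sqrt n)/\sqrt T\}$. The exponent stated in [1] for exact gradients is therefore optimal, while the exponent for stochastic gradients improves from $1/4$ to $1/2$.

### 3.2 Effect of Remote Agents

**Corollary 1.** *Take a star with $b^3$ leaves and attach a path of $b^2$ further vertices to its centre. Let $\mathcal K$ be the ball, $L=1$, $\sigma=0$, $\beta=bG/D$ and $T\ge2b^4$. For every leaf of the star:*

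1. *the minimax regret over convex losses is $\Theta(GD/\sqrt T)$ in every dimension;*
2. *the minimax gap is $\Theta(GD/\sqrt T)$ in the dimensions of Theorem 3;*
3. *the minimax gap is $\Theta(n^{1/3}GD/\sqrt T)$ in the dimensions of Theorem 1.*

*Proof.* We have $b^3\le n\le3b^3$. A leaf $i$ is within distance $2$ of every vertex of the star, and at distances $2,\dots,b^2+1$ from the path vertices. Hence $1\le\sqrt T\,\Gamma_i(1)\le3$. The first two claims follow from Lemma 3, Remark 1 and Theorem 3.

The weights $a_j=b/n$ on the path are feasible in (1) with $\kappa=b$. Therefore

$$
\frac{2b}9\le\frac bn\sum_{k=1}^{b^2}\sqrt k\le\sqrt T\,\Gamma_i(b)\le\sqrt{b^2+1}.
$$

Theorems 1 and 2 give the third claim. ∎

For $T=2b^4$, the regret is of order $T^{-1/2}$ and the high-dimensional gap is of order $T^{-1/4}$, even though the gradients are exact.

## 4 Concluding remarks

On a network, the convergence gap can be polynomially harder to control than the convex regret. We identified its minimax value for every agent, on both sides of a critical dimension. The window between Theorems 1 and 3 remains open. Our algorithms use projections and a spanning tree. The lower bound places no restriction on computation, so it also covers projection-free and gossip methods.

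## A Proof of Theorem 1

**Lemma 1.** *For all agents $i,i'$ and all $\kappa\ge1$:*

- *(a) $T^{-1/2}\le\Gamma_i(1)\le\Gamma_i(\kappa)\le\min\{1,\kappa\Gamma_i(1)\}$.*
- *(b) $s_{ii'}\le\Gamma_i(1)+\Gamma_{i'}(1)$.*
- *(c) With $A=\{j:\tau_{ij}>T\,\Gamma_i(\kappa)^2\}$, we have $\frac1n\sum_{j\in A}\min\{1,\kappa s_{ij}\}\le\Gamma_i(\kappa)$.*

*Proof.* Part (a) is immediate from (1). For (b), average $s_{ii'}\le s_{ij}+s_{i'j}$ over $j$.

Part (c) is trivial if $\Gamma_i(\kappa)=1$. Otherwise $s_{ij}>\Gamma_i(\kappa)$ on $A$. Put $a_j=\frac1n\min\{\kappa,1/s_{ij}\}$ on $A$ and $a_j=0$ elsewhere. If $\sum_ja_j\ge1$, rescaling to total mass $1$ would give a feasible point of value greater than $\Gamma_i(\kappa)$. Hence $a$ is feasible, and its value is the left-hand side of (c). ∎

**Lemma 2.** *The state of agent $i$ at the start of round $t$ is a function of the seed and of the oracles $\widetilde\nabla f_j^{t'}$ with $t'\le t-\tau_{ij}$.*

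*Proof.* Only $(t-t')L$ exchanges take place between the queries of round $t'<t$ and the start of round $t$. By induction, after $\ell$ exchanges an oracle can have influenced only the agents within distance $\ell$ of its owner. ∎

For the rest of this section, fix the algorithm and the agent $i$. Write $\tau_j=\tau_{ij}$, $s_j=s_{ij}$ and $x^t=x_i^t$. We draw the losses and the comparator at random, independently of the seed. A lower bound in expectation then holds for at least one fixed instance.

**Lemma 3.** *On the ball, in any dimension, there are linear losses with exact gradients for which $\mathrm{Gap}_i\ge GD\,\Gamma_i(1)/5$. There are also linear losses with admissible noise for which $\mathrm{Gap}_i\ge\frac D8\min\{G,\sigma/\sqrt{nT}\}$.*

*Proof.* Fix a unit vector $\mathbf e$. Let $Z_1,\dots,Z_{2T}$ be independent standard Gaussians, let $k_j=\min\{\tau_j,T\}$, and set

$$
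f_j^t(x)=-G\operatorname{sign}\Bigl(\sum_{\ell=t}^{t+k_j-1}Z_\ell\Bigr)\langle\mathbf e,x\rangle,\qquad
o=\frac D2\operatorname{sign}\Bigl(\sum_{\ell=1}^{2T}Z_\ell\Bigr)\mathbf e .
$$

By Lemma 2, $x^t$ is independent of $(Z_\ell)_{\ell\ge t}$, so $\mathbb E\langle\nabla F^t,x^t\rangle=0$. The two sums have correlation $s_j/\sqrt2$. The expected product of their signs is therefore $\frac2\pi\arcsin(s_j/\sqrt2)\ge\sqrt2s_j/\pi$. This proves the first claim.

For the second, assume $\sigma>0$ and let $\gamma=\frac12\min\{G,\sigma/\sqrt{nT}\}$. Consider the two instances in which all losses equal $\pm\gamma\langle\mathbf e,x\rangle$. The oracle of $(j,t)$ returns $(\pm\gamma+\sigma Z_j^t)\mathbf e$ at every point, with independent standard Gaussians $Z_j^t$. The two laws have Kullback–Leibler divergence $2nT\gamma^2/\sigma^2\le\frac12$, so their total variation distance is at most $\frac12$ by Pinsker's inequality.

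With $\bar x=\frac1T\sum_t\langle\mathbf e,x^t\rangle\in[-D/2,D/2]$, the two gaps are $\gamma(D/2\pm\mathbb E_\pm\bar x)$. Their sum is at least $\gamma D/2$. ∎

### The construction

Write $\Gamma=\Gamma_i(\lambda)$, and assume from now on that $\Gamma>40\,\Gamma_i(1)$. By Lemma 1(a), $\lambda>40$. Rescale so that $G=1$ and $\mathcal K$ is the unit ball. Then $r:=1/\beta=2/\lambda\le1/20$.

**Near and remote agents.** Let $\tau_*$ be the $\lceil n/2\rceil$-th smallest of the $\tau_j$, and set

$$
V_0=\{j:\tau_j\le\tau_*\},\qquad V_1=\{j:\tau_j>2\tau_*\}.
$$

Then $|V_0|\ge n/2$. At least half of the agents have $\tau_j\ge\tau_*$, so $s_j\le2\sqrt2\,\Gamma_i(1)$ for every $j\notin V_1$. An optimal solution $a$ of (1) with $\kappa=\lambda$ therefore satisfies

$$
\sum_{j\in V_1}a_js_j\ \ge\ \Gamma-3\Gamma_i(1)\ \ge\ 0.9\,\Gamma.\tag{3}
$$

For $j\in V_1$, put

$$
k_j=\Bigl\lceil\frac{\min\{\tau_j,T\}}2\Bigr\rceil,\qquad
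\rho_j=\frac14\sqrt{\frac{k_j}{2T}}\ \ge\ \frac{s_j}8,\qquad
\delta_j=\frac{s_j}{200}.
$$

For $j'\in V_0$ we have $\tau_{jj'}\ge\tau_j-\tau_*>\tau_j/2$, and hence $\tau_{jj'}\ge k_j$. Also put

$$
\varepsilon=\tfrac1{20}\min\{1,\lambda/\sqrt T\}^{1/2},\qquad\text{so that}\qquad \varepsilon^2r\le\frac1{200\sqrt T}\le\delta_j .
$$

**Random vectors.** Let $d_0=\lfloor d/2\rfloor$ and take two disjoint blocks of $d_0$ coordinates. In the first block, draw independent $\xi_{1-T},\dots,\xi_T\sim\mathcal N(0,I/d_0)$. In the second, independently draw a unit vector $u$ with independent uniform entries $\pm d_0^{-1/2}$. Define

$$
c^t=\frac1{4\sqrt{2T}}\sum_{\ell\le t}\xi_\ell,\qquad
\zeta_j^t=\frac1{\sqrt{k_j}}\sum_{\ell=t-k_j+1}^t\xi_\ell,\qquad
o=c^T+\frac u2 .
$$

Thus $c^t-c^{t-k_j}=\rho_j\zeta_j^t$. Let $\bar\zeta_j^t=\zeta_j^t$ if $\|\zeta_j^t\|\le2$, and $\bar\zeta_j^t=0$ otherwise.

**Losses.** Let $H(v)=\|v\|^2/(2r)$ for $\|v\|\le r$, and $H(v)=\|v\|-r/2$ otherwise. Its gradient $v/\max\{r,\|v\|\}$ has norm at most $1$ and is $(1/r)$-Lipschitz. Moreover,

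$$
H(v)\le\langle\nabla H(v),v\rangle\le H(v)+\frac r2,\qquad
\alpha\|v\|-H(v)\le\frac{\alpha^2r}2\quad(0\le\alpha\le1).\tag{4}
$$

In particular,

$$
\frac\varepsilon4\|v\|-H(v)\le\frac{\delta_j}2.\tag{5}
$$

For $j\in V_1$, let

$$
q_j^t(v)=\tfrac14\langle\bar\zeta_j^t-u,v\rangle-H(v)+\delta_j .
$$

Writing $v=x-c^t$, the losses are

$$
f_{j'}^t(x)=\frac n{180|V_0|}\sum_{j\in V_1}a_j\Bigl(2H(v)-\tfrac14\langle\bar\zeta_j^t,v\rangle\Bigr)\quad(j'\in V_0),\qquad
f_j^t(x)=\frac{q_j^t(v)_+^2}{10(r+\delta_j)}\quad(j\in V_1).
$$

All other losses are zero, and all gradients are exact.

**Lemma 4.** *These losses have gradients of norm at most $1$ that are $\beta$-Lipschitz.*

*Proof.* For $V_0$, this follows from $n/|V_0|\le2$ and $\sum_ja_j\le1$.

For $j\in V_1$, write $q=q_j^t$. Since $\|\bar\zeta_j^t-u\|\le3$, we have $\|\nabla q\|\le2$, and (4) gives $q_+\le r+\delta_j$. The gradient $q_+\nabla q/(5(r+\delta_j))$ thus has norm at most $2/5$. Its Lipschitz constant is at most

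$$
\frac{4+(r+\delta_j)/r}{5(r+\delta_j)}\le\frac1r.\qquad∎
$$

The *blind run* is the run of the algorithm with the same seed and with the losses of $V_1$ replaced by zero. It does not depend on $u$. Let $\hat x^t$ be the decisions of agent $i$ in that run. Let $\Omega$ be the event that all of the following hold:

- (i) $\|c^T\|\le\frac12$, and $\frac12\le\|\zeta_j^t\|^2\le4$ for all $j\in V_1$ and all $t$.
- (ii) For every query $y$ of an agent $j\in V_1$ in any round $t$ of the blind run, $\langle\zeta_j^t-u,\,y-c^{t-k_j}\rangle\le\varepsilon\|y-c^{t-k_j}\|$.
- (iii) For every $t$, $|\langle u,\hat x^t-c^t\rangle|\le\varepsilon\|\hat x^t-c^t\|$.

**Lemma 5.** *If $C$ is large enough, then $\Pr(\Omega^c)\le10^{-14}/T$. On $\Omega$, the true run coincides with the blind run.*

*Proof.* The vectors $\zeta_j^t$ and $4c^T$ have law $\mathcal N(0,I/d_0)$. By the chi-square tail bound, each condition in (i) fails with probability at most $2\exp(-d_0/32)$.

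In the blind run, an agent $j\in V_1$ receives only zero answers. By Lemma 2 and $\tau_{jj'}\ge k_j$, its queries in round $t$ depend only on the seed and on $(\xi_\ell)_{\ell\le t-k_j}$. Hence $y-c^{t-k_j}$ is independent of $(\zeta_j^t,u)$. Likewise, $\hat x^t-c^t$ is independent of $u$.

For a fixed $w$, both $\langle\zeta_j^t-u,w\rangle$ and $\langle u,w\rangle$ are sub-Gaussian with variance proxy $\|w\|^2/d_0$. Each condition in (ii) and (iii) therefore fails with probability at most $2\exp(-\varepsilon^2d_0/2)$. There are at most $4nQT$ conditions in all, and $d_0\ge d/3$. So

$$
\Pr(\Omega^c)\le8nQT\exp(-\varepsilon^2d_0/2)\le8nQT\,(2nQT)^{-C/2400},
$$

which proves the first claim.

Now assume $\Omega$, and take a query $y$ as in (ii). Put $v=y-c^t$, so that $y-c^{t-k_j}=v+\rho_j\zeta_j^t$. Since $u\perp\zeta_j^t$,

$$
\langle\zeta_j^t-u,v\rangle\le\varepsilon(\|v\|+2\rho_j)-\frac{\rho_j}2\le\varepsilon\|v\|-0.4\rho_j .
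$$

By (5),

$$
q_j^t(v)\le\tfrac32\delta_j-0.1\rho_j\le s_j\Bigl(\frac3{400}-\frac1{80}\Bigr)<0 .
$$

The true oracle therefore also answers zero at $y$. By induction over the queries in chronological order, the two runs coincide. ∎

Write $F^t=F_0^t+F_1^t$, where $F_0^t$ and $F_1^t$ collect the terms of $V_0$ and $V_1$. With $v=\hat x^t-c^t$, define

$$
Y^t=\langle\nabla F_0^t(\hat x^t),v\rangle+\langle\nabla F_1^t(\hat x^t),v-u/2\rangle .
$$

The next lemma shows that whatever agent $i$ gains on the near losses, it pays back on the remote ones.

**Lemma 6.** *On $\Omega$, we have $Y^t\ge\Gamma/80000$ for every $t$.*

*Proof.* Write $q_j=q_j^t(v)$. By the definition of $q_j$, condition (iii) and (5),

$$
2H(v)-\tfrac14\langle\zeta_j^t,v\rangle=\delta_j-q_j+H(v)-\tfrac14\langle u,v\rangle\ \ge\ \frac{\delta_j}2-(q_j)_+ .
$$

Together with (4), this gives

$$
\langle\nabla F_0^t(\hat x^t),v\rangle\ \ge\ \frac1{180}\sum_{j\in V_1}a_j\Bigl(\frac{\delta_j}2-(q_j)_+\Bigr).\tag{6}
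$$

Again by (4) and (iii),

$$
\langle\nabla q_j^t(v),v\rangle\ge q_j-\delta_j-\frac r2,\qquad
\Bigl\langle\nabla q_j^t(v),-\frac u2\Bigr\rangle=\frac18+\frac12\langle\nabla H(v),u\rangle\ge\frac18-\frac\varepsilon2 .
$$

When $q_j>0$, the sum of these two quantities is at least $\frac18-\frac1{200}-\frac1{40}-\frac1{40}\ge\frac1{15}$. Hence

$$
\langle\nabla F_1^t(\hat x^t),v-u/2\rangle\ \ge\ \sum_{j\in V_1}\frac{(q_j)_+}{75\,n(r+\delta_j)}.\tag{7}
$$

The constraints in (1) give $na_j(r+\delta_j)\le2+\frac1{200}\le\frac{180}{75}$. So (7) dominates the negative terms of (6). By (3),

$$
Y^t\ge\frac1{72000}\sum_{j\in V_1}a_js_j\ge\frac\Gamma{80000}.\qquad∎
$$

**Proof of Theorem 1.** Suppose first that $\Gamma>40\,\Gamma_i(1)$, and use the construction. Put

$$
X^t=\langle\nabla F^t(x^t),x^t-\Pi(o)\rangle,\qquad
\hat X^t=\langle\nabla F^t(\hat x^t),\hat x^t-o\rangle .
$$

We have $\hat x^t-o=v-u/2-(c^T-c^t)$. The vector $c^T-c^t$ is centred and independent of $(F^t,\hat x^t)$. The vector $u$ is centred and independent of $(F_0^t,\hat x^t)$. Therefore $\mathbb E\hat X^t=\mathbb EY^t$.

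On $\Omega$ we have $o\in\mathcal K$, so $X^t=\hat X^t$ by Lemma 5. In all cases,

$$
|X^t|\le2,\qquad|\hat X^t|\le\tfrac32+\|c^T\|,\qquad|Y^t|\le\tfrac32+\|c^t\|,
$$

and $\mathbb E\|c^t\|^2\le1/16$ for every $t$. By Lemma 6 and the Cauchy–Schwarz inequality,

$$
\mathbb EX^t=\mathbb E[X^t-\hat X^t+Y^t]\ \ge\ \frac\Gamma{80000}-6\sqrt{\Pr(\Omega^c)}\ \ge\ 10^{-5}\,\Gamma,
$$

where the last step uses $\Gamma\ge T^{-1/2}$. Undoing the scaling, some instance has $\mathrm{Gap}_i\ge5\cdot10^{-6}GD\,\Gamma$.

If instead $\Gamma\le40\,\Gamma_i(1)$, the same inequality follows from the first part of Lemma 3. In either case, the larger of this bound and the second bound of Lemma 3 is at least $10^{-6}GD\,\mathcal E_i(\lambda)$. ∎

## B Proof of Theorems 2 and 3

We return to the notation of Section 2.3 and treat both algorithms together, with $\nu=0$ for Algorithm 1. Under the assumptions of either theorem,

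$$
\nu^2d\le D^2,\qquad\beta\nu^2d\le GD/\sqrt T.\tag{8}
$$

Fix a lead $m$. For the analysis, continue (2) up to $T'=T+\max_jk_j$. With $\xi$ a standard Gaussian vector, define

$$
z^t=\mathbb E_\xi\,\Pi(\theta^t+\nu\xi)\in\mathcal K,\qquad
S_\ell=\sum_{t=1}^{T'}\|z^t-z^{t-\ell}\|^2,\qquad
U(\ell)=\sqrt{\mathbb ES_\ell/T}.
$$

For a pair $(k,w)\in\mathcal P$, write $\mu=\frac wD\sqrt{T/k}$. Then $\omega_\ell=\sum_{\mathcal P}\frac\mu k(\frac k{k+1})^\ell$.

**Lemma 7.** *For every $o\in\mathcal K$,*

$$
\frac1T\,\mathbb E\sum_{t=1}^{T'}\langle h^t,z^t-o\rangle+\sum_{(k,w)\in\mathcal P}w\,U(k)\ \le\ 8D\sum_{(k,w)\in\mathcal P}w\sqrt{k/T}.
$$

*Proof.* Let

$$
B(\theta)=\mathbb E_\xi\max_{x\in\mathcal K}\Bigl\{\langle\theta+\nu\xi,x\rangle-\tfrac12\|x\|^2\Bigr\}-\langle\theta,o\rangle+\tfrac12\|o\|^2 .
$$

Taking $x=o$ shows that $B\ge0$, and $B(0)\le(\nu^2d+D^2)/2\le D^2$. The function $B$ is convex and $1$-smooth, with $\nabla B(\theta^t)=z^t-o$. Hence

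$$
\langle\theta^{t-\ell}-\theta^t,z^t-o\rangle\le B(\theta^{t-\ell})-B(\theta^t)-\tfrac12\|z^t-z^{t-\ell}\|^2 .
$$

Summed over $t$, the right-hand side is at most $\ell D^2-S_\ell/2$. Multiply by $\omega_\ell$ and sum over $\ell$. By (2) and the identity $\sum_\ell\ell\omega_\ell=\sum_{\mathcal P}\mu(k+1)$,

$$
\sum_t\langle h^t,z^t-o\rangle+\frac12\sum_\ell\omega_\ell S_\ell\le2D^2\sum_{\mathcal P}\mu k=2D\sum_{\mathcal P}w\sqrt{kT} .
$$

For $1\le\ell\le k$ we have $S_k\le2S_\ell+2S_{k-\ell}$. Averaging over $\ell$ gives $S_k\le\frac4k\sum_{\ell\le k}S_\ell$. Since $(\frac k{k+1})^\ell\ge\frac13$ in this range,

$$
\frac12\sum_\ell\omega_\ell S_\ell\ge\sum_{\mathcal P}\frac\mu{24}S_k .
$$

Take expectations and use $TwU(k)\le\frac\mu{24}\mathbb ES_k+6w^2T/\mu$. The last term equals $6Dw\sqrt{kT}$. ∎

**Lemma 8.** *For every $t$, we have $\|\theta^t-\theta^{t-1}\|\le2\max_{t'}\|h^{t'}\|\big/\sum_{\mathcal P}\mu$.*

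*Proof.* We use Kaluza's argument [12]. Put $M_\ell=\sum_{\ell'>\ell}\omega_{\ell'}=\sum_{\mathcal P}\mu(\frac k{k+1})^\ell$. Then (2) reads

$$
\sum_{\ell\ge0}M_\ell(\theta^{t-\ell}-\theta^{t-\ell-1})=-h^t .
$$

Define $b_1,b_2,\dots$ by $M_\ell=\sum_{p=1}^\ell b_pM_{\ell-p}$ for $\ell\ge1$. Inverting the convolution gives

$$
M_0(\theta^t-\theta^{t-1})=-h^t+\sum_{p\ge1}b_ph^{t-p}.
$$

The ratios $M_{\ell+1}/M_\ell$ are nondecreasing, by Cauchy–Schwarz. We have $b_1>0$, and if $b_1,\dots,b_\ell\ge0$, then

$$
\sum_{p\le\ell}b_pM_{\ell+1-p}\le\frac{M_{\ell+1}}{M_\ell}\sum_{p\le\ell}b_pM_{\ell-p}=M_{\ell+1},
$$

so $b_{\ell+1}\ge0$. Since $M_\ell$ is decreasing, the defining identity then gives $\sum_pb_p\le1$. ∎

Let $\mathcal F_t$ be generated by the randomness that each agent $j$ uses in Step 3 of the rounds $t'\le t-k_j$, including its oracles. By induction, $\theta^t$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the summands of $h^t$ are independent. For $1\le t\le T$, define

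$$
g_j^t=\mathbb E[\hat g_j^t\mid\mathcal F_{t+k_j-1}],\qquad
\bar g_j^t=\mathbb E_\xi\nabla f_j^t(\Pi(\theta^t+\nu\xi)).
$$

**Lemma 9.** *Under the assumptions of either theorem, every $j\in J$ satisfies $\|g_j^t\|\le G$, $\ \mathbb E\|\hat g_j^t\|^2\le4nG^2m$, and*

$$
D\|\bar g_j^t-g_j^t\|\le\kappa G\|z^t-z^{t-e_j}\|+GD/\sqrt T .
$$

*Proof.* Set $W=1$ for Algorithm 1. The factor $\min\{2,W\}$ has conditional mean at most $1$ and conditional second moment at most $2$. Hence $\|g_j^t\|\le G$ and $\mathbb E\|\hat g_j^t\|^2\le2(G^2+\sigma^2)/p_m$. Since $m_0\ge1+\sigma^2/(nG^2)$, the latter is at most $4nG^2m$.

For Algorithm 1, $g_j^t=\nabla f_j^t(z^{t-e_j})$ and $\bar g_j^t=\nabla f_j^t(z^t)$. The last claim follows from $\beta D\le\kappa G$.

For Algorithm 2, we have $\|h^t\|\le2G/p_m\le4Gm$ and $\sum_{\mathcal P}\mu\ge2G\sqrt{mT}/D$. By Lemma 8, each increment of $\theta$ has norm at most $4D\sqrt{m/T}$. If $e_j\ge1$, then $m\le\Delta$ and $e_j\le\Delta$. In all cases, therefore,

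$$
\|v\|\le\frac{4D\sqrt{\Delta^3/T}}\nu=\frac1{2\sqrt{\ln(3T)}}\le\frac12 .
$$

The weight $W$ is the density of $\mathcal N(v,I)$ with respect to $\mathcal N(0,I)$. Without the truncation at $2$, the estimate would thus have mean exactly $\bar g_j^t$. With $Z$ a standard Gaussian,

$$
\|\bar g_j^t-g_j^t\|\le G\,\mathbb E_\xi[W\mathbf 1_{W>2}]
=G\Pr\Bigl(\|v\|Z+\tfrac12\|v\|^2>\ln2\Bigr)
\le G\Pr\bigl(Z>\sqrt{\ln(3T)}\bigr)\le\frac G{\sqrt T}.\qquad∎
$$

**Proof of Theorems 2 and 3.** Let $m$ be the lead followed by agent $i$, and fix $o\in\mathcal K$.

*From decisions to their means.* Given $\theta^t$, the decision $x_i^t$ has mean $z^t$. Its variance is at most $\nu^2d$, because $\Pi$ is nonexpansive. Hence

$$
\mathbb E_\xi\langle\nabla F^t(x_i^t),x_i^t-z^t\rangle
=\mathbb E_\xi\langle\nabla F^t(x_i^t)-\nabla F^t(z^t),x_i^t-z^t\rangle\le\beta\nu^2d .
$$

By (8),

$$
\mathbb E_\xi\langle\nabla F^t(x_i^t),x_i^t-o\rangle\le\frac1n\sum_j\langle\bar g_j^t,z^t-o\rangle+\frac{GD}{\sqrt T}.\tag{9}
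$$

Each inner product with $j\notin J$ is at most $GD$. For $j\in J$, Lemma 9 gives

$$
\langle\bar g_j^t,z^t-o\rangle\le\langle g_j^t,z^{t+k_j}-o\rangle+G\|z^{t+k_j}-z^t\|+\kappa G\|z^t-z^{t-e_j}\|+\frac{GD}{\sqrt T}.\tag{10}
$$

Averaged over $t\le T$ and in expectation, the two norms are at most $U(k_j)$ and $U(e_j)$.

*The noise.* Let $\eta^t=h^t-\mathbb E[h^t\mid\mathcal F_{t-1}]$. Then

$$
\frac1n\sum_{j\in J}\sum_{t=1}^T\langle g_j^t,z^{t+k_j}-o\rangle=\sum_{t=1}^{T'}\langle h^t-\eta^t,z^t-o\rangle .
$$

Conditional independence and Lemma 9 give $\sum_t\mathbb E\|\eta^t\|^2\le4G^2mT$. Since $\mathbb E\langle\eta^t,z^{t-1}-o\rangle=0$,

$$
-\frac1T\,\mathbb E\sum_t\langle\eta^t,z^t-o\rangle
=-\frac1T\,\mathbb E\sum_t\langle\eta^t,z^t-z^{t-1}\rangle\le2G\sqrt m\;U(1).
$$

The terms in $U$ collected so far add up to exactly $\sum_{\mathcal P}wU(k)$. Lemma 7 therefore yields

$$
\mathrm{Gap}_i\le GD\,\frac{n-|J|}n+8D\sum_{\mathcal P}w\sqrt{k/T}+\frac{2GD}{\sqrt T}.
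$$

*The parameters.* The contributions to $\sum_{\mathcal P}w\sqrt{k/T}$ are bounded as follows.

- An agent with $\tau_j\le m$ contributes at most $\frac Gn\sqrt{2m/T}$.
- An agent $j\in J$ with $\tau_j>m$ has $k_j=2\tau_j$ and $\kappa s_j<1$. It contributes at most $\frac Gn(\sqrt2+\kappa)s_j\le\frac{3G}n\kappa s_j$.
- The last pair contributes $2G\sqrt{m/T}$.

Every $j\notin J$ has $\tau_j>m$ and $\min\{1,\kappa s_j\}=1$. Since $m\ge T\,\Gamma_{i_0}(\kappa)^2$, Lemma 1(c) gives

$$
\frac{\mathrm{Gap}_i}{GD}\le34\sqrt{\frac mT}+\frac{24}n\sum_{j:\,\tau_j>m}\min\{1,\kappa s_j\}\le34\sqrt{\frac mT}+24\,\Gamma_{i_0}(\kappa).
$$

Write $\mathcal E=\mathcal E_i(\kappa)$. If $\mathcal E\ge\frac12$, the trivial bound $\mathrm{Gap}_i\le GD$ suffices. Otherwise, the choice of the hub gives $\Gamma_{i_0}(\kappa)\le\Gamma_i(\kappa)\le\mathcal E$ and $m_0\le T\mathcal E^2+1\le2T\mathcal E^2$. By Lemma 1(b), $s_i\le2\mathcal E<1$, so $\tau_i\le4T\mathcal E^2$. Thus $m\le\max\{m_0,2\tau_i\}\le8T\mathcal E^2$, and

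$$
\mathrm{Gap}_i\le(34\sqrt8+24)\,GD\,\mathcal E\le130\,GD\,\mathcal E .
$$

With $\kappa=\lambda$ this is Theorem 2. With $\kappa=1$ and $\sigma=0$ it is Theorem 3. ∎

**Remark 1.** Suppose that the losses are convex, and run Algorithm 1 with $\kappa=2$. Convexity at $z^{t-e_j}$ and the Lipschitz bound give

$$
f_j^t(z^t)-f_j^t(o)\le\langle g_j^t,z^t-o\rangle+2G\|z^t-z^{t-e_j}\|\qquad(j\in J).
$$

So (10) holds with $f_j^t(z^t)-f_j^t(o)$ on its left-hand side. The rest of the proof then bounds the regret by $130\,GD\,\mathcal E_i(2)\le260\,GD\,\mathcal E_i(1)$, for every $\beta$ and every dimension. This is the bound used in Corollary 1.
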